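# Multiple-Model Linear Regression on Convex Regions Has Exponent d / log d

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple-model linear regression divides the space of $d$ explanatory variables into $m$ regions and uses one linear model on each. For convex regions of unknown position and orientation, the known general methods need time $(m/\epsilon)^{\Omega(d)}$ to come within $\epsilon$ of the best mean squared error. This paper gives an algorithm whose time is $2^{O(d^{4/3})}(m/\epsilon)^{O(d/\log d)}$. It allows arbitrary bounded responses and any unknown bounded density of the explanatory variables. The regions may be arbitrarily thin, and the models need not be separated. The key step is geometric: outside a set of volume $\epsilon$, every such piecewise linear function equals a function whose Fourier coefficients have absolute sum $d^{O(d)}(m/\epsilon)^{O(\sqrt d)}$. This paper also proves that time $2^{d^{O(1)}}m^{o(d/\log d)}$ is impossible if Learning with Errors is exponentially hard. Under that assumption, $d/\log d$ is the true order of the exponent.

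## 1 Introduction

Regression predicts a response $y$ from explanatory variables $x=(x_1,\dots,x_d)$, and a predictor $h$ is judged by its loss $L(h)=\mathbb E(y-h(x))^2$. In a big dataset, different parts of the data often follow different linear laws [2]. It is then natural to divide the domain into $m$ regions and give each its own linear model.

Lyu and Li [1] call this *multiple-model linear regression* (MMLR). They ask for a method that runs in linear time and is not tied to axis-parallel regions. Their algorithm fits a model in a small hypercube and then extends it. They point out that in higher dimension the hypercube holds too few data points, and they leave this difficulty open.

This paper determines how much of the difficulty is unavoidable when the regions are arbitrary convex sets. The obstacle is computation, since such a model has only $O(m^2d)$ parameters. The regime of interest is that of big data, where $m/\epsilon$ is large compared with $d$. In this regime the existing methods have the following limitations.

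1. Local methods need data at the scale of the regions. If the regions are $m$ oblique slabs, a hypercube inside one of them has volume about $m^{-d}$. Segmented regression [3] is fast for axis-parallel boxes, but approximating these slabs takes $m^{\Omega(d)}$ boxes. Polynomial regression [7,8] needs $m^{\Omega(d)}$ monomials.
2. Global fitting has the same order of exponent. Difference-of-convex regression [4] takes time $O(d^2n^5)$ on $n$ samples and guarantees excess loss about $n^{-2/(d+4)}$. The estimator of [5] for convex functions enumerates simplices in time $n^{O(d)}$.
3. Faster methods need more structure, such as a good initial estimate [6], or a single polyhedron with noiseless labels [9].

There is a common barrier. Every statistical query algorithm, which sees the data only through approximate averages, has complexity $(m/d)^{\Omega(d)}$ on this problem (Section 4.2).

This paper passes that barrier. Suppose that $x\in[0,1)^d$ has an unknown density bounded by $\kappa$. A predictor within $\epsilon$ of the best model with $m$ convex regions can be found, with probability $1-\delta$, in time

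$$2^{O(d^{4/3})}\,(\kappa m/\epsilon)^{O(d/\log d)}\,\log(2/\delta). \tag{1}$$

To our knowledge, this is the first bound with exponent $o(d)$. Algorithm 1 outlines the method.

> **Algorithm 1: Outline**
>
> 1. Round $x$ to a fine grid, split its coordinates into about $\frac14\log_2 d$ blocks, and set $h=0$.
> 2. Label fresh data points with their residuals $y-h(x)$.
> 3. Pair points that agree on one block. Subtract the points and multiply their labels. Repeat until one block remains.
> 4. Find the strong frequencies of that block. Do this for each block and combine the results.
> 5. Move $h$ toward the best wave found, and return to step 2.

A hypercube needs points that are close in all $d$ coordinates. Step 3 needs agreement in only $O(d/\log d)$ coordinates at a time. However, each pairing squares the strength of the signal, so the method works only if the residual has a frequency of strength $(m/\epsilon)^{-d^{1-\Omega(1)}}$. Classical Fourier estimates for polyhedra [17] treat the polyhedron as fixed. Applying them simplex by simplex is not enough, because a region with $m$ facets can need $m^{\Omega(d)}$ simplices. This paper instead peels each region recursively into a smooth core and convex shells, which gives exponent $O(\sqrt d)$.

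Several ingredients come from earlier work. Pairing is the technique of Blum, Kalai and Wasserman for noisy parities [11]. It was extended to adversarial labels in [12] and to arbitrary distributions in [13]. Convex optimization over a Fourier $\ell_1$ ball was used for decision trees in [14], and step 5 is the greedy update of [15,16]. The lower bound uses the exchange of dimension for modulus [21], and it discards samples near region boundaries as in [22,23]. An analogous tight logarithmic saving is known for average-case $k$-SUM [24].

The paper makes three contributions.

- It proves that piecewise linear functions on convex regions are close to functions of small Fourier norm (Theorem 2).
- It gives an algorithm with time (1) (Theorem 3). In linear time on $n$ samples, this yields excess loss $n^{-\Omega(\log d/d)}$ for fixed $d,m,\kappa$. It also yields estimates of the coefficients, and an agnostic learner for polyhedra and oblique decision trees.
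- It proves a matching lower bound under the exponential hardness of Learning with Errors, even for noiseless data (Theorem 4).

Section 2 defines the problem, and Section 3 develops the mathematical tools. Section 4 presents and analyzes the algorithm. Section 5 concludes. The longer proofs are in the appendices.

## 2 Preliminaries and Problem Definition

### 2.1 Multiple-Model Linear Regression

Throughout, $d\ge2$, and the constants in $O(\cdot)$ are absolute.

**Definition 1 ($m$-model function).** A function $f:[0,1]^d\to[-1,1]$ is an *$m$-model function* if, up to a null set, the cube is partitioned into at most $m$ convex regions and $f$ is affine on each.

The function may jump between regions, and different regions may share a model. Thus a nonconvex polyhedral region is allowed, and counts as its number of convex pieces.

We may take each region to be a polytope with at most $m+2d$ facets. To see this, discard the null regions and choose a separating hyperplane for each remaining pair. The corresponding halfspaces cut out of the cube one polytope around each region. These polytopes have disjoint interiors and the regions fill the cube, so each polytope equals its region up to a null set.

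**Definition 2 (Approximately optimal convex MMLR problem).**

**Input:** An integer $m$, numbers $\kappa\ge1$ and $\epsilon,\delta\in(0,\frac12]$, and independent samples from an unknown distribution on $[0,1)^d\times[-1,1]$ under which $x$ has density at most $\kappa$.

**Output:** A predictor $h$ such that, with probability at least $1-\delta$,
$$L(h)\le \inf\{L(f): f\text{ is an }m\text{-model function}\}+\epsilon .$$

No relation between $x$ and $y$ is assumed, and $h$ need not be an $m$-model function. Running time counts arithmetic operations, samples drawn, and one evaluation of $h$.

Gaussian noise is also covered. Suppose $y$ is unbounded, with $|\mathbb E[y\mid x]|\le1$ and $\operatorname{Var}(y\mid x)\le1$. Clipping $y$ at $\pm1/\epsilon$ changes its conditional mean by at most $2\epsilon$. Multiply the clipped responses by $\epsilon$, solve the problem to accuracy $\epsilon^3$, and scale back. The excess loss is $O(\epsilon)$, and the time still has the form (1).

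### 2.2 Notation and the Hardness Assumption

Write $\hat g(\xi)=\int g(x)e^{-2\pi i\xi\cdot x}dx$. For $g$ supported in $[0,1]^d$, its *Fourier norm* is
$$\|g\|_{\mathrm F}=\sum_{\xi\in\mathbb Z^d}|\hat g(\xi)|.$$
The derivative along a vector $z$ is $\partial_z$. We use John's theorem [25]: every convex body has an affine image $C$ with $\mathbb B\subseteq C\subseteq d\,\mathbb B$, where $\mathbb B$ is the unit ball. Such a body is in *John position*.

For an integer $q$, let $\bar x=\lfloor qx\rfloor\in\mathbb Z_q^d$ and $\chi_\xi(z)=e^{2\pi i\xi\cdot z/q}$. Let $I$ be a set of coordinates, and let $D$ be a distribution of pairs $(z,\rho)\in\mathbb Z_q^I\times[-1,1]$. Put
$$\hat D(\xi)=\mathbb E[\rho\,\chi_\xi(z)].$$
We call $D$ *$\kappa$-flat* if every value of $z$ has probability at most $\kappa q^{-|I|}$.

The following assumption is used only for the lower bound.

**Assumption 1 (Exponential hardness of LWE).** Let $p$ be the least power of two with $p\ge k^4$. Let $\nu$ be the centered Gaussian of standard deviation $k$, rounded to an integer. Draw a secret $s\sim\nu^k$. An LWE sample is $(a,b)$, where $a$ is uniform in $\mathbb Z_p^k$, $e\sim\nu$, and $b=a\cdot s+e\bmod p$. No randomized algorithm with time $2^{o(k)}$ distinguishes a source of such samples from a source of uniform pairs with constant advantage.

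This is Regev's problem [18] in the normal form of [19]. The known algorithms for polynomial modulus and noise take time $2^{\Omega(k)}$, even with unlimited samples [20].

## 3 Mathematical Foundations

### 3.1 Theorem Related to Pairing Samples

Let $D$ be a distribution on $\mathbb Z_q^I\times[-1,1]$, and let $J\subset I$. The following steps *eliminate $J$* and define a distribution $D'$.

Step 1: Let $D^\circ$ be the equal mixture of $D$ and the distribution with uniform $z$ and $\rho=0$.

Step 2: Draw $(z,\rho)$ from $D^\circ$. Then draw $(z',\rho')$ from $D^\circ$ conditioned on $z'_J=z_J$.

Step 3: Output $\big((z-z')_{I\setminus J},\ \rho\rho'\big)$.

**Lemma 1.** *Suppose $D$ is $\kappa$-flat and $q^{|J|}\le B$. Then:*

*(a) $D'$ is $\kappa$-flat.*

*(b) $\hat D'(\xi_{I\setminus J})\ge|\hat D(\xi)|^2/4$ for every $\xi\in\mathbb Z_q^I$.*

*(c) From $5M$ samples of $D$, one can produce $M$ independent samples of $D'$ in time $O(d(M+B))$, up to a failure event of probability $2Be^{-M/(6B)}$.*

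*Proof.* (a) Let $P$ be the law of $z$ under $D^\circ$, and let $P_J$ be its marginal on $J$. Since $\kappa\ge1$, we have $P\le\kappa q^{-|I|}$. For $w$ with $w_J=0$,
$$\Pr\{z-z'=w\}=\sum_z\frac{P(z)P(z-w)}{P_J(z_J)}\le\kappa q^{-|I|}\sum_z\frac{P(z)}{P_J(z_J)}=\kappa q^{-|I|+|J|}.$$

(b) Given $z_J$, the two draws are independent and identically distributed. By Jensen's inequality,
$$\hat D'(\xi_{I\setminus J})=\mathbb E\,\big|\mathbb E[\rho\chi_\xi(z)\mid z_J]\big|^2\ge|\hat D^\circ(\xi)|^2=|\hat D(\xi)|^2/4 .$$

(c) Turn the samples into samples of $D^\circ$, and sort them into buckets by $z_J$. Call the first $M$ samples queries and the other $4M$ the pool. In each bucket, match the $i$-th query with the $i$-th pool element. With an infinite pool, this gives exactly $M$ independent samples of $D'$. The finite pool gives the same output unless a bucket runs out.

A bucket has probability $\alpha\ge1/(2B)$. By Chernoff's bounds, it has at most $2M\alpha$ queries and at least $2M\alpha$ pool elements, except with probability $2e^{-M\alpha/3}$. A union bound over the buckets finishes the proof. ∎

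For $0<\gamma<1$, set
$$t=\lfloor\tfrac14\log_2d\rfloor,\qquad B=q^{\lceil d/(t+1)\rceil},\qquad\gamma_*=(\gamma/4)^{2^t}. \tag{2}$$
Repeated elimination gives the procedure Heavy, listed as Algorithm 3 in Section 4.

**Theorem 1.** *Let $D$ be $\kappa$-flat on $\mathbb Z_q^d\times[-1,1]$. With probability at least $1-\delta$, $\mathrm{Heavy}(D,\gamma,\delta)$ returns a list containing every $\xi$ with $|\hat D(\xi)|\ge\gamma$. The list has at most $(16\kappa/\gamma_*^2)^{t+1}$ entries, and the time is*
$$(dB)^{O(1)}(16\kappa/\gamma_*^2)^{t+1}\log(2/\delta).$$

Appendix A contains the proof.

### 3.2 Theorem Related to the Shape of Regions

Let $C$ be a convex body. A smooth function $u$ is *$M$-regular on $C$* if
$$|\partial_{z_1}\cdots\partial_{z_j}u(x)|\le M^j\quad\text{for all }x\in C,\ \ z_1,\dots,z_j\in C-C,\ \ 0\le j\le d .$$
This notion is invariant under affine changes of coordinates. It has two further properties.

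- **(R1)** A function that is $M$-regular on $C$ is $M$-regular on every convex body inside $C$.
- **(R2)** By Leibniz's rule, a product of $r$ functions that are $M$-regular on $C$ is $rM$-regular on $C$.

The first lemma splits a polytope into a core and shells.

**Lemma 2.** *Let $C$ be a full-dimensional polytope with at most $F$ facets, and let $0<\eta\le\frac12$. There are a smooth function $u_C:\mathbb R^d\to[0,1]$ and at most $F$ full-dimensional polytopes $C_i\subset C$, called shells, such that:*

*(a) The shells have disjoint interiors, at most $F+1$ facets each, and total volume at most $d\eta\operatorname{vol}C$.*

*(b) $u_C=0$ outside $C$, and $u_C=1$ on $C\setminus\bigcup_iC_i$.*

*(c) $u_C$ is $(8d^3/\eta)$-regular on $C$.*

The second lemma bounds the Fourier norm of a regular function, however thin its support is.

**Lemma 3.** *Let $C\subseteq[0,1]^d$ be a convex body. Suppose $\varphi$ is smooth, vanishes outside $C$, and is $M$-regular on $C$ with $M\ge1$. Then $\|\varphi\|_{\mathrm F}\le(c_0dM)^d$ for an absolute constant $c_0\ge1$.*

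Apply Lemma 2 again to each shell, to depth $r$. The uncovered volume falls to $(d\eta)^r$, while by (R1) and (R2) the regularity bound grows only linearly in $r$. Leaving volume $\zeta$ uncovered therefore costs about $m^r$ terms, each of norm about $\zeta^{-d/r}$. The choice $r\approx\sqrt d$ balances the two factors.

**Theorem 2.** *Let $f$ be an $m$-model function, $0<\zeta<1$, and $r=\lceil\sqrt d\,\rceil$. There is a function $g:[0,1]^d\to[-1,1]$ that equals $f$ outside a set of volume at most $\zeta$ and satisfies*
$$\|g\|_{\mathrm F}\le A:=m(m+3d)^r\big(16c_0d^6\zeta^{-1/r}\big)^d=d^{O(d)}(m/\zeta)^{O(\sqrt d)}. \tag{3}$$

The algorithm works on a grid, so it uses the following form of the theorem. It is essential that the exponent in $q$ does not grow with $d$.

**Lemma 4.** *Let $Q=\lceil dm^2/\zeta\rceil$, and let $q$ be the least power of two with $q\ge2\pi dQ/\sqrt\zeta$. For every $m$-model function $f$, there is a real function $G=\sum_\xi c_\xi\chi_\xi$ on $\mathbb Z_q^d$ such that*
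$$\sum_\xi|c_\xi|\le A\qquad\text{and}\qquad\int_{[0,1)^d}\big(G(\bar x)-f(x)\big)^2dx\le16\zeta .$$

Appendix B proves Lemmas 2–4 and Theorem 2.

## 4 Algorithm and Analysis

### 4.1 Algorithm

Set $\zeta=\epsilon^2/(4096\kappa)$. Take $A$ from (3) and $q$ from Lemma 4, and put $W=2A$. The *waves* of frequency $\xi$ are the four functions
$$\pm W\cos(2\pi\xi\cdot\bar x/q),\qquad\pm W\sin(2\pi\xi\cdot\bar x/q).$$
The zero function is a wave of frequency $0$. The function $G(\bar x)$ of Lemma 4 is a convex combination of waves.

> **Algorithm 2: Regression$(m,\kappa,\epsilon,\delta)$**
>
> 1. Set $\gamma\leftarrow\epsilon/(32W^2)$, $\lambda\leftarrow\epsilon/(32W^2)$, $T\leftarrow\lceil\lambda^{-1}\ln(8/\epsilon)\rceil$ and $h_0\leftarrow0$.
> 2. For $j=0,\dots,T-1$, do lines 3–6.
> 3. Let $D_j$ be the law of $\big(\bar x,\ (y-h_j(x))/(2W)\big)$. Set $S\leftarrow\{0\}\cup\mathrm{Heavy}(D_j,\gamma,\delta/(2T))$.
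> 4. On fresh samples, estimate $\mathbb E[(y-h_j)a]$ for all waves $a$ with frequency in $S$. Use enough samples for accuracy $\epsilon/16$ with total failure probability $\delta/(2T)$.
> 5. Let $a_j$ be the wave with the largest estimate.
> 6. Set $h_{j+1}\leftarrow(1-\lambda)h_j+\lambda a_j$.
> 7. Return $h_T$.

> **Algorithm 3: Heavy$(D,\gamma,\delta)$**
>
> 1. Take $t,B,\gamma_*$ from (2). Split the coordinates into blocks $J_0,\dots,J_t$ whose sizes differ by at most one.
> 2. Set $M\leftarrow\lceil c_1(B+\gamma_*^{-2})\ln(dB/\delta)\rceil$, where $c_1$ is a large absolute constant.
> 3. For $i=0,\dots,t$, do lines 4–6.
> 4. Draw $5^tM$ fresh samples of $D$. Eliminate the $t$ blocks other than $J_i$, one after another, by Lemma 1(c).
> 5. Let $S_i$ be the set of $\omega\in\mathbb Z_q^{J_i}$ for which the mean of $\rho\chi_\omega(z)$ over the resulting $M$ samples has modulus at least $\gamma_*/2$.
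> 6. If an elimination failed or $|S_i|>16\kappa/\gamma_*^2$, return the empty list.
> 7. Return $S_0\times\cdots\times S_t$.

Line 3 of Algorithm 2 is the search phase, which reduces the $q^d$ frequencies to a short list. Lines 4–5 test that list, and line 6 updates the predictor. Every $h_j$ is a convex combination of waves, so $|h_j|\le W$ and the labels of $D_j$ lie in $[-1,1]$. The density bound makes $D_j$ $\kappa$-flat.

### 4.2 Analysis

**Theorem 3 (Correctness and time complexity).** *Algorithm 2 solves the problem of Definition 2 in time*
$$2^{O(d^{4/3})}\,(\kappa m/\epsilon)^{O(d/\log d)}\,\log(2/\delta).$$
*Its output is a combination of $d^{O(d)}(\kappa m/\epsilon)^{O(\sqrt d)}$ waves.*

**Theorem 4 (Optimality of the exponent).** *Under Assumption 1, no algorithm solves the problem of Definition 2 for all $d$ and $m$, with $\epsilon=\delta=1/10$, in time $2^{d^{O(1)}}m^{o(d/\log d)}$. This remains true under either of the following promises:*

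*(a) $y=f(x)$ exactly for an $m$-model function $f$, and $\kappa=2$.*

*(b) $x$ is uniform on the cube.*

The proofs are in Appendices C and D.

The saving in Theorem 3 cannot be obtained from averages alone. Consider the functions $\operatorname{sgn}\sin(2\pi\xi\cdot x)$, where $\xi_1=1$ and $\xi_2,\dots,\xi_d\in\{1,\dots,\lfloor m/(2d)\rfloor\}$. Each is constant on at most $m$ slabs. No two of these vectors $\xi$ are parallel, so the functions are pairwise orthogonal under the uniform distribution. By [10], learning a class with $N$ pairwise orthogonal Boolean functions takes $N^{\Omega(1)}$ statistical queries or tolerance $N^{-\Omega(1)}$. Here $N=\lfloor m/(2d)\rfloor^{d-1}$.

Theorem 3 has three consequences, proved in Appendix E. The first restates it for a given big dataset.

**Corollary 1.** *There is an absolute constant $c>0$ with the following property. From $n$ samples, in time $O(n)$, one can find a predictor whose excess loss is at most $C_d\,\kappa m\,n^{-c\log d/d}$ with probability $0.9$. Here $C_d$ depends only on $d$.*

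The second gives an $(\epsilon,\delta)$ guarantee for the coefficients, the kind of guarantee sought in [1].

**Corollary 2.** *Suppose $x$ is uniform and $\mathbb E[y\mid x]$ is an $m$-model function. In time (1), one can output $O(\epsilon^{-1}\log(2m/\delta))$ affine functions such that the following holds with probability $1-\delta$. For every region of volume at least $\epsilon$, one of them is within $\epsilon$ of that region's model in every coefficient.*

The third concerns classification.

**Corollary 3.** *Suppose $y\in\{-1,1\}$ in Definition 2. In time (1), with probability $1-\delta$, one can find a randomized classifier whose error is at most $\epsilon$ more than that of the best $\pm1$-valued $m$-model function. This class contains all oblique decision trees with $m$ leaves and all intersections of $m-1$ halfspaces.*

## 5 Conclusion and Future Work

Competing with the best $m$ linear models on convex regions takes time $(m/\epsilon)^{O(d/\log d)}$, up to a factor depending only on $d$ and the density bound. If LWE is exponentially hard, the order of this exponent cannot be improved. The dimension problem raised in [1] can therefore be eased by a logarithmic factor in the exponent, and no further.

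Three questions remain. First, the result is asymptotic, and its constants are too large for practical use. It is open whether the factor $2^{O(d^{4/3})}$ can be reduced to $2^{O(d)}$, and Theorem 4 does not address factors larger than $2^{d^{O(1)}}$. Second, the number of samples has the same form as the running time, and it is open whether far fewer would do. Third, the predictor is a sum of waves. Corollary 2 extracts the linear models from it, but recovering the $m$ regions in the same time remains open.

# Appendix

## A The Proof of Theorem 1

Fix a block $J_i$, and let $D^{(i)}$ be the distribution obtained by eliminating the other blocks. It is $\kappa$-flat by Lemma 1(a). If $|\hat D(\xi)|\ge\gamma$, then $t$ applications of Lemma 1(b) give
$$|\hat D^{(i)}(\xi_{J_i})|\ge4(\gamma/4)^{2^t}\ge\gamma_* .$$
Let $P$ be the law of $z$ under $D^{(i)}$. Parseval's identity, $|\rho|\le1$ and flatness give
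$$\sum_\omega|\hat D^{(i)}(\omega)|^2\le q^{|J_i|}\sum_zP(z)^2\le\kappa .$$
So at most $16\kappa/\gamma_*^2$ coefficients of $D^{(i)}$ have modulus at least $\gamma_*/4$.

The algorithm makes $t(t+1)$ eliminations, each producing at least $M$ samples. It computes at most $(t+1)B$ means. Take $c_1$ large. By Lemma 1(c), Hoeffding's inequality and a union bound, with probability at least $1-\delta$ no elimination fails and every mean is within $\gamma_*/4$ of its expectation.

On this event, every member of $S_i$ has a coefficient of modulus at least $\gamma_*/4$, so line 6 never returns. Also $\xi_{J_i}\in S_i$ for all $i$ whenever $|\hat D(\xi)|\ge\gamma$. Hence every such $\xi$ is in the output.

Line 6 enforces the bound on the size of the list. Since $5^t\le d$, lines 3–6 take time $d^{O(1)}BM\le(dB)^{O(1)}\gamma_*^{-2}\log(2/\delta)$. Adding the time to write the list gives the stated bound. ∎

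## B The Details of Theorem 2

**Proof of Lemma 2.** The statement is affine invariant, so put $C$ in John position. Write $C=\{x:a_i\cdot x\le1\text{ for all }i\}$, with one inequality for each facet. Define
$$C_i=\{x:\ 1-\eta\le a_i\cdot x\le1,\quad a_j\cdot x\le a_i\cdot x\text{ for all }j\ne i\}.$$
This is the outer part of the cone from the origin over the $i$-th facet, and it is given by at most $F+1$ inequalities. The sets $C_i$ have disjoint interiors, and their union is the closure of $C\setminus(1-\eta)C$. Its volume is $(1-(1-\eta)^d)\operatorname{vol}C\le d\eta\operatorname{vol}C$. This proves (a).

Let $\theta=\eta/(2d)$. The uniform density on $(\theta/2)\mathbb B$ has total variation $2d/\theta$, the ratio of surface area to volume. Mollifying it gives a smooth probability density $\mu$, supported in $\theta\mathbb B$, with $\|\partial_z\mu\|_1\le2d|z|/\theta$ for all $z$. Put
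$$u_C=\mathbf 1_{(1-\eta/2)C}*\underbrace{\mu*\cdots*\mu}_{d\text{ factors}} .$$
The convolution of the $d$ densities is supported in $(\eta/2)\mathbb B$. Since $\mathbb B\subseteq C$,
$$(1-\eta)C+(\eta/2)\mathbb B\subseteq(1-\eta/2)C,\qquad(1-\eta/2)C+(\eta/2)\mathbb B\subseteq C .$$
This proves (b).

For (c), place each of the $j\le d$ derivatives on a different factor $\mu$. Every $z\in C-C$ has $|z|\le2d$, so each derivative contributes a factor of at most $4d^2/\theta=8d^3/\eta$. ∎

**Proof of Lemma 3.** The integral $\int_{\mathbb R^d}|\hat\varphi|$ is unchanged by an invertible affine change of variables. We bound it with $C$ in John position. Then the coordinate vectors lie in $C-C$, and $\operatorname{vol}C\le(2d)^d$.

Let $w(\xi)=\prod_{i=1}^d(1+4\pi^2\xi_i^2)$, so that $\int1/w=2^{-d}$. For $S\subseteq\{1,\dots,d\}$, let $\partial_S$ differentiate once in each coordinate of $S$. Plancherel's identity gives
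$$\int w|\hat\varphi|^2=\sum_S\|\partial_S\varphi\|_2^2\le(2d)^d(1+M^2)^d .$$
By the Cauchy–Schwarz inequality,
$$\int|\hat\varphi|\le\big(d(1+M^2)\big)^{d/2}\le(2dM)^d .$$

Now return to the original coordinates. Fix a smooth compactly supported function $\psi$ on $\mathbb R$ that equals $1$ on $[0,1]$, and let $c_\psi=\sup_s\sum_{j\in\mathbb Z}|\hat\psi(j-s)|<\infty$. Since $\varphi(x)=\varphi(x)\prod_i\psi(x_i)$, we have $\hat\varphi=\hat\varphi*\hat\psi^{\otimes d}$. Summing over $\mathbb Z^d$ gives $\|\varphi\|_{\mathrm F}\le c_\psi^d\int|\hat\varphi|$. Take $c_0=\max\{1,2c_\psi\}$. ∎

**Proof of Theorem 2.** Let $\eta=\zeta^{1/r}/d\le\frac12$. For each region $K$ of $f$, let $\ell_K$ be its affine function. Build a tree of depth $r$ with root $K$, in which the children of a node are its shells from Lemma 2. Every node has at most $m+2d+r\le m+3d$ facets. So all the trees together have at most $m(m+3d)^r$ nodes of depth less than $r$.

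For a node $C$, let $v_C$ be the product of $1-u_{C'}$ over its proper ancestors $C'$. Lemma 2 gives, almost everywhere,
$$\mathbf 1_C=u_C+(1-u_C)\sum_{C''\text{ child of }C}\mathbf 1_{C''}.$$
Iterating this identity in the tree of $K$ gives
$$\mathbf 1_K=\sum_{\operatorname{depth}C<r}v_Cu_C+\sum_{\operatorname{depth}C=r}v_C\mathbf 1_C . \tag{4}$$
Define
$$g=\sum_K\ \sum_{\substack{C\text{ in the tree of }K\\ \operatorname{depth}C<r}}\ell_Kv_Cu_C .$$
All terms in (4) are nonnegative, so $|g|\le|f|\le1$ almost everywhere. Since $g$ is continuous, $|g|\le1$ everywhere. Moreover, $g=f$ almost everywhere outside the nodes of depth $r$. By Lemma 2(a), those nodes have total volume at most $(d\eta)^r=\zeta$.

Consider one term $\ell_Kv_Cu_C$. It is smooth, vanishes outside $C$, and has at most $r+1$ factors. The factor $\ell_K$ is $2$-regular on $K$, because it is affine and bounded by $1$ there. Every other factor is $(8d^3/\eta)$-regular on a node containing $C$. By (R1) and (R2), the term is $M$-regular on $C$ with
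$$M=(r+1)\,8d^3/\eta\le16d^5\zeta^{-1/r}.$$
Lemma 3 bounds its Fourier norm by $(16c_0d^6\zeta^{-1/r})^d$. Summing over the nodes gives (3). ∎

**Proof of Lemma 4.** Let $\Pi$ be the orthogonal projection of $L^2([0,1]^d)$ onto the integer frequencies with $\|\xi\|_\infty\le Q$.

On almost every line parallel to a given axis, $f$ has at most $m$ affine pieces with values in $[-1,1]$. Its periodic total variation on that line is at most $4m$, so its $j$-th Fourier coefficient there has modulus at most $2m/(\pi|j|)$. The squares of the coefficients with $|j|>Q$ sum to at most $m^2/Q$. Integrating over the lines and summing over the axes gives
$$\|f-\Pi f\|_2^2\le dm^2/Q\le\zeta .$$
Take $g$ from Theorem 2. Then $\|f-g\|_2\le2\sqrt\zeta$, and hence $\|f-\Pi g\|_2\le3\sqrt\zeta$.

Put $G(z)=(\Pi g)(z/q)$. This function is real, and its coefficients have absolute sum at most $A$. Write $x=z/q+w$ with $w\in[0,1/q)^d$. Since $q>2Q$, the frequencies of $\Pi g$ are distinct modulo $q$. For each $w$, Parseval's identity on $\mathbb Z_q^d$ gives
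$$q^{-d}\sum_z\big|(\Pi g)(z/q+w)-G(z)\big|^2=\sum_{\|\xi\|_\infty\le Q}|\hat g(\xi)|^2\,|e^{2\pi i\xi\cdot w}-1|^2\le(2\pi dQ/q)^2\le\zeta .$$
Averaging over $w$ and using the triangle inequality gives $\|G(\bar x)-f\|_2\le4\sqrt\zeta$. ∎

## C The Proof of Theorem 3

With probability at least $1-\delta$, every call of Heavy and every execution of line 4 succeeds. Assume this event.

*The chosen wave is nearly the best.* We claim that, for every wave $a$,
$$\mathbb E[(y-h_j)a_j]\ge\mathbb E[(y-h_j)a]-\epsilon/8 . \tag{5}$$
If the frequency $\xi$ of $a$ is in $S$, this follows from the accuracy of line 4. Otherwise, Theorem 1 gives
$$\mathbb E[(y-h_j)a]\le2W^2|\hat D_j(\xi)|\le2W^2\gamma=\epsilon/16 .$$
The zero wave has estimate $0$, so the left side of (5) is at least $-\epsilon/16$. This proves (5). By linearity, (5) also holds when $a$ is a convex combination of waves.

*The comparison function.* Fix an $m$-model function $f$, and take $G=G(\bar x)$ from Lemma 4. The density bound gives $\mathbb E(G-f)^2\le16\kappa\zeta=(\epsilon/16)^2$. Since $L(f)\le4$,
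$$L(G)\le\big(\sqrt{L(f)}+\epsilon/16\big)^2\le L(f)+\epsilon/2 .$$

*Progress.* Let $\Delta_j=L(h_j)-L(G)$. Expanding the squares gives $\Delta_j\le2\,\mathbb E[(y-h_j)(G-h_j)]$. Together with (5) and $|a_j-h_j|\le2W$, this gives
$$\begin{aligned}
\Delta_{j+1}&=\Delta_j-2\lambda\,\mathbb E[(y-h_j)(a_j-h_j)]+\lambda^2\,\mathbb E(a_j-h_j)^2\\
&\le(1-\lambda)\Delta_j+\lambda\epsilon/4+4\lambda^2W^2\\
&=(1-\lambda)\Delta_j+3\lambda\epsilon/8 .
\end{aligned}$$
As $\Delta_0\le1$, we get $\Delta_T\le e^{-\lambda T}+3\epsilon/8\le\epsilon/2$. Therefore $L(h_T)\le L(f)+\epsilon$ for every $f$.

*Time.* Let $U=\log(\kappa m/\epsilon)$. By (3), each of $\log W$, $\log(1/\gamma)$ and $\log T$ is $O(d\log d+\sqrt d\,U)$. This gives the stated number of waves.

Lemma 4 gives $\log q=O(\log d+U)$. Since $t+1\ge\frac14\log_2d$ and $2^t\le d^{1/4}$,
$$\log B=O\Big(d+\frac d{\log d}\,U\Big),$$
$$(t+1)\log\frac{16\kappa}{\gamma_*^2}=O\big(d^{5/4}\log^2d+d^{3/4}(\log d)\,U\big).$$

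Line 4 uses $O(W^4\epsilon^{-2}\log(4|S|T/\delta))$ samples, and computing one residual costs $O(dT)$. By Theorem 1, the total time is $\log(2/\delta)$ times a fixed polynomial in $d$, $B$, $W$, $T$, $1/\epsilon$ and $(16\kappa/\gamma_*^2)^{t+1}$. The logarithm of this polynomial is $O(d^{4/3}+Ud/\log d)$, which proves (1). ∎

## D The Proof of Theorem 4

Suppose a learner has time at most $2^{d^C}m^{\alpha(d)}$, where $C\ge1$ and $\alpha(d)=o(d/\log d)$. We use it to contradict Assumption 1. For large $k$, put
$$d=\lceil k^{1/(2C)}\rceil,\qquad l=\lceil k/d\rceil,\qquad m=2dp^l .$$
Then $d^C=O(\sqrt k)$ and $\log m=O((k/d)\log d)$, with constants depending on $C$. So the learner's time is $2^{o(k)}$.

*Packing the coordinates.* Given a sample $(a,b)$, extend $a$ by independent uniform entries to length $dl$, and extend the secret $s$ by zeros. Index the entries as $a_{ij}\in\{0,\dots,p-1\}$ and $s_{ij}$, for $i\le d$ and $j\le l$. Define
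$$x_i=\sum_{j=1}^la_{ij}p^{-j}+w_ip^{-l},\qquad\xi_i=\sum_{j=1}^ls_{ij}p^{j-1},$$
where the $w_i$ are independent and uniform in $[0,1)$. Their bits are generated when the learner reads them. The point $x$ is uniform in $[0,1)^d$, and it is computed without knowing $s$.

*The LWE case.* Conditioning $\nu$ on $[-k^2,k^2]$ changes the joint law of the secret and $2^{o(k)}$ samples by $o(1)$ in total variation, so we assume this conditioning. With probability $1-o(1)$, the secret has an odd entry. Fix such a secret. Then $b$ is uniform in $\mathbb Z_p$, and $\xi\ne0$.

The fractional part of $p^{j-1}x_i$ is within $1/p$ of $a_{ij}/p$. Hence
$$\operatorname{dist}\big(b/p-\xi\cdot x,\ \mathbb Z\big)\le(k^3+k^2)/p\le2/k . \tag{6}$$
Let $f(x)=\operatorname{sgn}\sin(2\pi\xi\cdot x)$. Since $|\xi_i|\le2k^2p^{l-1}\le p^l$, the cube splits into at most $2\|\xi\|_1\le m$ slabs on which $f$ is constant. So $f$ is an $m$-model function.

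*Labels for promise (a).* Set $y=1$ if $b/p\in[\frac18,\frac38)$, set $y=-1$ if $b/p\in[\frac58,\frac78)$, and discard the sample otherwise. A sample is kept with probability $\frac12$, so the kept points have density at most $2$. For $k>16$, (6) shows that every kept sample has $y=f(x)$.

*Labels for promise (b).* Keep every sample. Set $y=1$ if $b/p<\frac12$, and $y=-1$ otherwise. By (6), $y\ne f(x)$ only if $b/p$ is within $2/k$ of $0$, $\frac12$ or $1$. Hence $L(f)=O(1/k)$.

*The distinguisher.* Run the learner and its predictor with their time bound as a cutoff, and clip the predictions to $[-1,1]$. Estimate the loss on $k$ fresh labelled samples. Answer "LWE" exactly when no cutoff is reached and the estimate is below $\frac12$.

In the LWE case, the loss is at most $\frac1{10}+o(1)$ with probability at least $\frac9{10}-o(1)$. In the uniform case, $y$ is a fair sign independent of $x$, so every predictor has loss at least $1$. The distinguisher therefore has constant advantage and time $2^{o(k)}$. This contradicts Assumption 1. ∎

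## E The Proofs of the Corollaries

**Proof of Corollary 1.** For $\delta=0.1$, write the bound (1) as $C'_d(\kappa m/\epsilon)^{d/(c\log d)}$. It equals $n$ when $\epsilon=\kappa m(C'_d/n)^{c\log d/d}$. If this value is at most $\frac12$, run Algorithm 2. Otherwise return $h=0$, whose excess loss is at most $1\le2\epsilon$. ∎

**Proof of Corollary 2.** Let $f=\mathbb E[y\mid x]$, and put
$$\sigma=\frac{\epsilon}{4d},\qquad\tau=\frac{\epsilon\sigma}{3d},\qquad\epsilon'=\frac{\epsilon\tau^2}{4(d+1)} .$$
Run Algorithm 2 with accuracy $\epsilon'$ and failure probability $\delta/2$. Its time still has the form (1). On success, $\|h-f\|_2^2=L(h)-L(f)\le\epsilon'$. So the set $E=\{|h-f|>\tau\}$ has volume at most $\epsilon/(4(d+1))$.

Draw a uniform point $x$, and let $e_1,\dots,e_d$ be the coordinate vectors. If all the points $x+\sigma e_i$ lie in the cube, output the affine function that agrees with $h$ at $x,x+\sigma e_1,\dots,x+\sigma e_d$.

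Let $K$ be a region of volume at least $\epsilon$. As a convex subset of the cube, it has surface area at most $2d$. So its points within distance $\sigma$ of its boundary have volume at most $\epsilon/2$. Hence, with probability at least $\epsilon/2-\epsilon/4$, all $d+1$ points lie in $K\setminus E$. In that case each slope has error at most $2\tau/\sigma\le\epsilon$, and the intercept has error at most $\tau+2d\tau/\sigma\le\epsilon$.

Repeat the draw $\lceil(4/\epsilon)\ln(2m/\delta)\rceil$ times. A union bound over the regions finishes the proof. ∎

**Proof of Corollary 3.** Let $H(u)=\sqrt{u^2+\epsilon^2}$. This function is convex, with $|H'|\le1$, $H''\le1/\epsilon$ and $|u|\le H(u)\le|u|+\epsilon$.

Run Algorithm 2 with $H'(y-h_j)$ in place of the residual $y-h_j$. Take $\lambda=\epsilon^2/(32W^2)$, define $T$ from this $\lambda$, and leave $\gamma$ unchanged. The proofs of (5) and of the time bound still apply.

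Fix a $\pm1$-valued $m$-model function $f$, and take $G$ from Lemma 4. Put $\Delta_j=\mathbb EH(y-h_j)-\mathbb EH(y-G)$. Taylor's theorem, convexity and (5) give
$$\Delta_{j+1}\le(1-\lambda)\Delta_j+\lambda\epsilon/8+2\lambda^2W^2/\epsilon .$$
Since $\Delta_0\le2$, it follows that $\Delta_T\le\epsilon/2$. Also $\mathbb E|G-f|\le\epsilon/16$. Therefore
$$\mathbb E|y-h_T|\le\mathbb E|y-f|+2\epsilon .$$
As in [7], predict $\operatorname{sgn}(h_T(x)-\theta)$ with $\theta$ uniform in $[-1,1]$. The error is at most $\frac12\mathbb E|y-h_T|\le\Pr\{y\ne f(x)\}+\epsilon$. ∎
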